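\documentclass[aps,pra]{revtex4}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\diam}{\mathrm{diam}\,}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathcal B}
\newcommand{\RG}{\mathcal R}
\newcommand{\stopproof}{\hfill$\square$\medskip}

\begin{document}

\title{Inverse Ising problem in two dimensions and the existence of renormalized couplings at all temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We solve the inverse Ising problem in one and two dimensions for every translation-invariant state, Gibbsian or not, in which a spin flip has bounded cost and the spins outside a cube $\Lambda$ change the log-probabilities inside it by $O(|\Lambda|^{1/2})$. In the plane this is a perimeter law. Such a state is an equilibrium state of exactly one element of a Banach space of multispin couplings containing all finite-range Hamiltonians, and an explicit formula gives the couplings from the correlation functions. It follows that, in these dimensions, every block-spin rule with disjoint cubic blocks and both block-spin values attainable defines a single-valued map of this space into itself, even where it produces non-Gibbsian measures. The map can be iterated, and each renormalized coupling is continuous on bounded sets. The couplings are square summable, but need not be absolutely summable. The worst-case error of the formula in a window of side $R$ is of exact order $(\log\log R)^{-1/2}$. In three or more dimensions uniqueness fails, and renormalized couplings can depend on the boundary conditions.
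\end{abstract}
\maketitle

\section{Introduction}

Recovering a Hamiltonian from correlation functions is a basic task in the analysis of data \cite{nguyen}. It is also the defining step of the real-space renormalization group (RG): one forms block spins and asks which couplings describe them \cite{niemeijer}. In both settings the observed distribution need not come from a short-range Hamiltonian. One has to know whether the inferred couplings converge as the window of observation grows, and whether the limit describes the system.

For chains with finite-range multispin couplings, Gori and Trombettoni \cite{gori} solved the inverse problem exactly, by differentiating a difference of two block entropies. They tested their formula numerically on chains of infinite range. They closed by asking for an extension to higher dimension, where they expected relations of Dobrushin--Lanford--Ruelle (DLR) type, and for an RG treatment of the couplings inferred at different scales.

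There is a well-known obstacle. Griffiths and Pearce \cite{gp} questioned the existence of renormalized couplings in the thermodynamic limit. Israel \cite{israel} and van Enter, Fern\'andez and Sokal \cite{efs} showed that one decimation step can take the planar Ising model to a measure that is not Gibbsian for any absolutely summable interaction. On such interactions the RG map is single-valued and continuous where it is defined \cite{efs}, but it is not defined everywhere. Its first step exists at criticality for particular rules \cite{haller}. At low temperature there are almost everywhere defined renormalized Hamiltonians \cite{bkl}, although for weakly Gibbsian measures in general the variational principle can fail \cite{klr}. Kennedy \cite{kennedy} described the infinite-volume limit of the renormalized Hamiltonian as essentially open, and found its coefficients in the spin variables to be sensitive to the truncation.

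Other results work at the level of the energy density. Cuneo \cite{cuneo} represented asymptotically additive sequences by continuous potentials up to errors $o(\text{volume})$. Arz \cite{arz} recently obtained an RG map on an inverse limit space that is Lipschitz in an energy-density norm. The energy density, however, does not determine the coupling constants (see Theorem \ref{thm3}(b) below).

We show that for the coupling constants themselves the answer depends on the dimension. Theorem \ref{thm1} solves the inverse problem for $d\le2$ in a Banach space $\B$ of couplings, defined by a bound on boundary energies. It gives a necessary and sufficient condition for a solution, uniqueness, and the inversion formula \eqref{inversion}, which for chains is the Ces\`aro mean of the formula of \cite{gori}. Theorem \ref{thm2} shows that for $d\le2$ block-spin transformations act on all of $\B$. In particular, for every finite-range planar Hamiltonian at every temperature, each renormalized coupling computed on a torus converges as the torus grows. Theorem \ref{thm3} shows that our rate of convergence is optimal and that these conclusions fail for $d\ge3$.

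The reason is visible in the formula of \cite{gori}. It averages $\log p$ over \emph{uniformly} distributed configurations, whatever the true distribution $p$ may be. For a renormalized measure this is a quenched average, with the block spins acting as random fields. The Imry--Ma mechanism \cite{imry} then removes the dependence on the boundary in two dimensions. Our Lemma \ref{lem1} is a form of this mechanism. Its decomposition of a variance over blocks comes from Aizenman and Wehr \cite{aw}, and its pigeonhole argument over scales from Dario, Harel and Peled \cite{dhp}. Normalizing interactions by a product measure is classical \cite{georgii}, and was used for quenched systems by K\"ulske \cite{kulske}. Our decoupling condition is a quantitative case of Pfister's \cite{pfister}.

Section \ref{notation} fixes the notation. Section \ref{inv} states and proves the inversion formula, and section \ref{examples} gives simple examples. Section \ref{blocks} treats block-spin transformations, and section \ref{limits} treats optimality and higher dimensions. Conclusions are in section \ref{conclusions}. The Appendix proves a lemma on equilibrium states.

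\section{Notation and statement of the problem}\label{notation}

The spins $s_i=\pm1$ live on $\Z^d$, with $d=1$ or $2$ unless stated otherwise. A configuration on a finite set $\Delta$ is written $\sigma_\Delta$. A \emph{cube} is a translate of some $Q_R=\{0,\dots,R-1\}^d$, and diameters refer to the maximum norm. For a finite set $\mu$ put $O_\mu=\prod_{i\in\mu}s_i$.

The symbol $\E$ always denotes the \emph{uniform} average over spins. For a function $F$ of finitely many spins let
\begin{equation}
\hat F(\mu)=\E[F\,O_\mu],\qquad [F]_\Lambda=\sum_{\varnothing\ne\mu\subset\Lambda}\hat F(\mu)\,O_\mu=\E[F\,|\,\sigma_\Lambda]-\E F .
\end{equation}
Let $\osc_\Lambda F$ be the largest change of $F$ produced by changing spins in $\Lambda$ only. This is a seminorm, increasing and subadditive in $\Lambda$. It does not increase when spins are averaged over or fixed. Also $|[F]_\Lambda|\le\osc_\Lambda F$, and $|\hat F(\mu)|\le\frac12\osc_{\{i\}}F$ for $i\in\mu$.

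A \emph{family} $f$ assigns to each finite $\Delta$ a function $f_\Delta$ of $\sigma_\Delta$, covariantly under translations. We denote by $\|f\|$ the least $K$ such that
\begin{equation}\label{norm}
\osc_\Lambda(f_\Delta-f_\Lambda)\le K|\Lambda|^{1/2},\qquad \osc_{\{i\}}f_\Delta\le K
\end{equation}
for all cubes $\Lambda$, all finite $\Delta\supset\Lambda$ and all sites $i$. For $d=2$, the quantity $|\Lambda|^{1/2}$ is the side of the square.

A set of \emph{couplings} $j$ consists of real numbers $j_\mu=j_{\mu+x}$, indexed by the finite nonempty sets. The temperature is absorbed in them. Minus the Hamiltonian with free boundary, and its Gibbs distribution, are
\begin{equation}
U_\Delta=\sum_{\varnothing\ne\mu\subset\Delta}j_\mu O_\mu,\qquad \gamma_\Delta=e^{U_\Delta}/Z_\Delta .
\end{equation}
Put $\|j\|=\|U\|$ and let $\B=\{j:\|j\|<\infty\}$. This is a Banach space. The local field $\sum_{0\in\mu\subset\Delta}j_\mu O_{\mu\setminus\{0\}}$ is bounded by $\|j\|/2$, so Parseval's identity gives
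\begin{equation}\label{square}
\sum_{\mu\ni0}j_\mu^2\le\|j\|^2/4 .
\end{equation}
All finite-range couplings belong to $\B$. So do all $j$ with $\sum_{\mu\ni0}|j_\mu|(1+\diam\mu)<\infty$.

A \emph{state} $P$ is a probability measure on the spins, with marginals $p_\Delta$. A translation-invariant state is specified by its correlations $g_\mu=\langle O_\mu\rangle_P$. We call it \emph{$K$-decoupled} if all $p_\Delta$ are positive and $\|\log p\|\le K$, and \emph{decoupled} if this holds for some $K$. In words, flipping one spin changes probabilities by a factor at most $e^K$, and changing the spins in a cube $\Lambda$ changes conditional probabilities outside it by a factor at most $e^{K|\Lambda|^{1/2}}$.

Write $D$ for relative entropy and $S$ for entropy. A periodic state is an \emph{equilibrium state} of $j$ if it saturates the Gibbs variational inequality to leading order:
\begin{equation}
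D(p_{Q_R}\|\gamma_{Q_R})=\log Z_{Q_R}-\langle U_{Q_R}\rangle_P-S(p_{Q_R})=o(R^d).
\end{equation}
For absolutely summable couplings this is the usual notion \cite{georgii}.

The inverse problem is to find, from $\{g_\mu\}$, the couplings for which $P$ is an equilibrium state.

\section{Inversion formula}\label{inv}

As in \cite{gori}, we regard the entropy of a window as a function of the correlations, with one variable $g_\mu$ for each translation class:
\begin{equation}
s^{(R)}=-\sum_\sigma p_{Q_R}(\sigma)\log p_{Q_R}(\sigma),\qquad p_{Q_R}=2^{-R^d}\sum_{\mu\subset Q_R}g_\mu O_\mu .
\end{equation}
The couplings inferred from this window are
\begin{equation}\label{inversion}
j^{(R)}_\mu=-\frac1{R^d}\frac{\partial s^{(R)}}{\partial g_\mu}=\frac1{R^d}\sum_{x:\ \mu+x\subset Q_R}\E\big[O_{\mu+x}\log p_{Q_R}\big].
\end{equation}
For $d=1$ the formula of \cite{gori} at range $R$ is $Rj^{(R)}-(R-1)j^{(R-1)}$. Thus \eqref{inversion} is its mean over the ranges $1,\dots,R$. Below, $\sum'$ runs over translation classes, and $C$ denotes constants depending only on $d$.

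\begin{theorem}\label{thm1}
Let $d\in\{1,2\}$ and let $P$ be translation invariant.

(a) $P$ is an equilibrium state of some $j\in\B$ if and only if it is decoupled. This $j$ is unique. If $P$ is $K$-decoupled, then $\|j\|\le2K$, and for every cube $\Lambda$ and every configuration
\begin{equation}\label{twosided}
e^{-K|\Lambda|^{1/2}}\le p_\Lambda(\sigma)/\gamma_\Lambda(\sigma)\le e^{K|\Lambda|^{1/2}} .
\end{equation}

(b) If $P$ is $K$-decoupled and $R\ge3$, then
\begin{equation}\label{rate}
\sideset{}{'}\sum_{\diam\mu\le\sqrt R}\big(j^{(R)}_\mu-j_\mu\big)^2\le\frac{CK^2}{\log\log R}.
\end{equation}
In particular $j_\mu=\lim_R j_\mu^{(R)}$, and $j_\mu$ is a continuous function of the correlations on the set of $K$-decoupled states.

(c) If $P$ is decoupled, a translation-invariant state $P'$ is an equilibrium state of the same $j$ if and only if $D(p'_{Q_R}\|p_{Q_R})=o(R^d)$.
\end{theorem}

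The derivation rests on three lemmas. The first says that a function whose oscillations are all of the order of the square root of the volume has almost no short-range couplings.

\begin{lemma}\label{lem1}
Let $R\ge3$ and let $F$ be a function of $\sigma_{Q_R}$ with $\osc_\Lambda F\le K|\Lambda|^{1/2}$ for every cube $\Lambda\subset Q_R$. Then
\begin{equation}\label{imryma}
\frac1{R^d}\sum_{\mu\ne\varnothing,\ \diam\mu\le\sqrt R}\hat F(\mu)^2\le\frac{CK^2}{\log\log R}.
\end{equation}
\end{lemma}

\noindent\emph{Proof.} Take $K=1$. By Parseval the left side is at most $1$, so we may assume $R$ large. Let $\Lambda$ be any cube of side $\ell\le R$ in $\Z^d$. The set $\Lambda\cap Q_R$ lies in a cube of side $\ell$ inside $Q_R$. Hence $|[F]_\Lambda|\le|\Lambda|^{1/2}$, and
\[
v(\Lambda):=\E\,[F]_\Lambda^2/|\Lambda|\le1 .
\]

\emph{One change of scale.} Split a cube $\Lambda'$ of side $n\ell\le R$ into $N=n^d$ cubes $\Lambda_a$ of side $\ell$. Let $\bar v=\bar v(\Lambda')$ be the mean of the $v(\Lambda_a)$. The variables $X_a=\ell^{-d/2}[F]_{\Lambda_a}$ are independent and centered, with $|X_a|\le1$ and $\E X_a^2=v(\Lambda_a)$. Write
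\begin{equation}\label{split}
\ell^{-d/2}[F]_{\Lambda'}=\sum_aX_a+W .
\end{equation}
The function $W$ collects the terms $O_\mu$ that meet at least two of the $\Lambda_a$. By orthogonality, $v(\Lambda')=\bar v+\E W^2/N\ge\bar v$.

Suppose that $\bar v\sqrt N\ge2$. Put $t=2/(\bar v\sqrt N)\le1$ and $\Pi=\prod_a(1+tX_a)\ge0$. Then
\[
\E\,\Pi=1,\qquad \E\Big[\Pi\sum_aX_a\Big]=tN\bar v=2\sqrt N,\qquad \E\,\Pi^2\le e^{t^2N\bar v}=e^{4/\bar v}.
\]
The left side of \eqref{split} is at most $\sqrt N$. Multiplying by $\Pi$ and averaging gives $\E[\Pi W]\le-\sqrt N$. By Cauchy--Schwarz,
\begin{equation}\label{gain}
v(\Lambda')\ge\bar v+e^{-4/\bar v}\qquad\text{whenever }\bar v\sqrt N\ge2 .
\end{equation}

\emph{Many changes of scale.} Let $u(\ell)=(2R)^{-d}\sum_\Lambda v(\Lambda)$, summed over all cubes of side $\ell\le R$. At most $(2R)^d$ of them meet $Q_R$, so $u(\ell)\le1$. Each $\Lambda$ occurs in exactly $N$ of the splittings above, so $\sum_{\Lambda'}\bar v(\Lambda')=(2R)^du(\ell)$.

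Choose $\delta=16/\log\log R$ and $n=\lceil16/\delta^2\rceil$, so that $\sqrt N\ge4/\delta$. If $u(\ell)\ge\delta$ and $n\ell\le R$, at least $\frac\delta2(2R)^d$ cubes $\Lambda'$ have $\bar v\ge\delta/2$. Then \eqref{gain} yields
\[
u(n\ell)\ge u(\ell)+\tfrac\delta2e^{-8/\delta}=u(\ell)+\frac{\delta}{2\sqrt{\log R}} .
\]
Start from $\ell_0=\lceil2\sqrt R\,\rceil$. If $u(\ell_0)\ge\delta$, this step can be repeated $\lfloor\log(R/\ell_0)/\log n\rfloor$ times, a number of order $\log R/\log\log\log R$. For large $R$ this contradicts $u\le1$. Hence $u(\ell_0)<\delta$.

A set of diameter at most $\sqrt R$ lies in at least $(\ell_0/2)^d$ cubes of side $\ell_0$. The left side of \eqref{imryma} is therefore at most $4^du(\ell_0)$. \stopproof

The second lemma attaches couplings to any family of finite norm. For such a family define, as in \eqref{inversion},
\[
j_\mu^{(R)}[f]=R^{-d}\sum_{x:\ \mu+x\subset Q_R}\hat f_{Q_R}(\mu+x).
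\]

\begin{lemma}\label{lem2}
If $\|f\|\le K$, there is $j\in\B$ with $\|j\|\le2K$ and
\begin{equation}\label{rep}
\osc_\Lambda(U_\Delta-f_\Lambda)\le K|\Lambda|^{1/2}
\end{equation}
for all cubes $\Lambda$ and all finite $\Delta\supset\Lambda$. It is the only element of $\B$ with $\osc_\Lambda(U_\Lambda-f_\Lambda)=O(|\Lambda|^{1/2})$ on cubes. The couplings $j^{(R)}[f]$ satisfy \eqref{rate}.
\end{lemma}

\noindent\emph{Proof.} Since $|j_\mu^{(R)}[f]|\le K/2$, some subsequence converges for every $\mu$. Call the limit $j$. The family associated with $j^{(R)}[f]$ is
\[
U^{(R)}_\Delta=R^{-d}\sum_x[f_{Q_R-x}]_\Delta .
\]
Fix $\Delta$. The cube $Q=Q_R-x$ contains $\Delta$ for $R^d(1-o(1))$ values of $x$. It overlaps $\Delta$ partially for $o(R^d)$ values, each of which contributes at most $K|\Delta|$ to the sum. When $Q\supset\Delta\supset\Lambda$, the bounds \eqref{norm} give
\[
\osc_\Lambda\big([f_Q]_\Delta-f_\Lambda\big)\le K|\Lambda|^{1/2},\qquad \osc_{\{i\}}[f_Q]_\Delta\le K .
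\]
In the limit we obtain \eqref{rep} and $\osc_{\{i\}}U_\Delta\le K$. Using \eqref{rep} for $\Delta$ and for $\Lambda$ shows that $\|j\|\le2K$.

Suppose that $\tilde j\in\B$ also represents $f$ up to $O(|\Lambda|^{1/2})$. For $\Lambda\subset Q_R$, the oscillation $\osc_\Lambda(U_{Q_R}-\tilde U_{Q_R})$ is at most $\|j-\tilde j\|\,|\Lambda|^{1/2}+\osc_\Lambda(U_\Lambda-\tilde U_\Lambda)$. This is $O(|\Lambda|^{1/2})$ uniformly in $R$. A fixed $\mu$ has $R^d(1-o(1))$ translates in $Q_R$, so Lemma \ref{lem1} gives $(j_\mu-\tilde j_\mu)^2=O(1/\log\log R)$. Hence $j=\tilde j$.

Finally, by \eqref{norm} and \eqref{rep}, Lemma \ref{lem1} applies to $F=f_{Q_R}-U_{Q_R}$ with constant $2K$. We have
\[
j^{(R)}_\mu[f]-j_\mu=R^{-d}\sum_{x:\ \mu+x\subset Q_R}\hat F(\mu+x)-(1-w_\mu)j_\mu ,
\]
where $w_\mu R^d$ is the number of terms in the sum. If $\diam\mu\le\sqrt R$, then $0\le1-w_\mu\le d/\sqrt R$. Cauchy--Schwarz, \eqref{imryma} and \eqref{square} now give \eqref{rate}. \stopproof

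In $\B$ the DLR equations are replaced by inequalities. For a cube $\Lambda$ and a finite $\Delta\supset\Lambda$ they read
\begin{equation}\label{dlr}
\begin{aligned}
p_\Delta(\sigma)e^{-U_\Lambda(\sigma)}&\le e^{\|j\||\Lambda|^{1/2}}\,p_\Delta(\sigma')e^{-U_\Lambda(\sigma')}&&\text{if $\sigma=\sigma'$ outside $\Lambda$,}\\
p_\Delta(\sigma)&\le e^{\|j\|}\,p_\Delta(\sigma')&&\text{if $\sigma,\sigma'$ differ at one site.}
\end{aligned}
\end{equation}

\begin{lemma}\label{lem3}
Let $j\in\B$.

(i) Fix $b\ge1$, and let $q_R$ be distributions on $Q_{bR}$ with $D(q_R\|\gamma_{Q_{bR}})=o(R^d)$. Average the translates of $q_R$ by $-bx$, $x\in Q_R$. Every limit point of these averages is a $b\Z^d$-invariant state satisfying \eqref{dlr}.

(ii) A periodic state is an equilibrium state of $j$ if and only if it satisfies \eqref{dlr}. A translation-invariant equilibrium state exists.
\end{lemma}

The proof is in the Appendix.

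\medskip\noindent\emph{Proof of Theorem \ref{thm1}.} Let $P$ be $K$-decoupled and apply Lemma \ref{lem2} to $f=\log p$. If the log-ratio of two probability distributions has oscillation at most $c$, then it is bounded by $c$ in absolute value. So \eqref{rep} with $\Delta=\Lambda$ gives \eqref{twosided}, and $P$ is an equilibrium state of $j$.

Conversely, let $P$ be an equilibrium state of some $\tilde j\in\B$. By Lemma \ref{lem3} its marginals are positive, with $\osc_{\{i\}}\log p_\Delta\le\|\tilde j\|$ and $\osc_\Lambda(\log p_\Delta-\tilde U_\Lambda)\le\|\tilde j\||\Lambda|^{1/2}$. Thus $P$ is $2\|\tilde j\|$-decoupled, and $\tilde j=j$ by the uniqueness in Lemma \ref{lem2}. This proves (a).

The estimate in (b) is part of Lemma \ref{lem2}. It exhibits $j_\mu$ as a uniform limit of continuous functions of finitely many correlations. Part (c) follows from \eqref{twosided}. \stopproof

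\section{Simple examples}\label{examples}

Take first a translation-invariant Gibbs state of a finite-range Hamiltonian. Then $\log p_{Q_R}-U_{Q_R}$ depends only on the spins in a boundary layer of fixed width. For each $\mu$, formula \eqref{inversion} returns $j_\mu$ with error $O(1/R)$. The answer is the same in every pure phase and in every mixture of phases.

Next take a chain with pair couplings $j_{\{0,r\}}=J_0r^{-\alpha}$, as in the numerical tests of \cite{gori}. For $\alpha\ge3/2$, the interaction of an interval of length $\ell$ with its complement is $O(\ell^{1/2})$, so $j\in\B$. Theorem \ref{thm1} shows that the averaged reconstruction converges to the true couplings, at every temperature and in every translation-invariant Gibbs state. This includes the range $3/2\le\alpha\le2$, where the chain orders at low temperature.

Finally, decimate the plus phase of the square-lattice Ising model at very low temperature. The result is not Gibbsian \cite{israel,efs}. It is decoupled, because the outside of a square acts on the original spins only through its perimeter. It therefore has unique couplings in $\B$. They cannot be absolutely summable, since their equilibrium states would then be Gibbsian \cite{georgii}. The next section shows that this example is an instance of a general rule.

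\section{Block-spin transformations}\label{blocks}

Fix $b\ge1$. Associate with each site $i$ the block $B_i=bi+Q_b$, and put $\bar\Delta=\bigcup_{i\in\Delta}B_i$. A \emph{block rule} $T$ assigns a block spin $t=\pm1$ with probability $T(t|\sigma_{B_0})$, independently and by the same rule in each block. We require only that both values of $t$ can occur, so that
\[
\kappa=\Big|\log\frac{\sum_\sigma T(+|\sigma)}{\sum_\sigma T(-|\sigma)}\Big|<\infty .
\]
Decimation, majority rule and Kadanoff's rule are included. So is measurement noise, with $b=1$. We write $TP$ for the law of the block spins $\tau=(t_i)$ in the state $P$.

For a function $V$ of $\sigma_{\bar\Delta}$, its finite-volume renormalization is
\begin{equation}\label{finiteRG}
(\mathcal T V)(\tau_\Delta)=\log\sum_{\sigma_{\bar\Delta}}e^{V(\sigma)}\prod_{i\in\Delta}T(t_i|\sigma_{B_i}).
\end{equation}
We call a function $V$ on $Q_{bR}$ a \emph{$K$-version} of $j$ if $\osc_\Lambda(V-U_\Lambda)\le K|\Lambda|^{1/2}$ for all cubes $\Lambda\subset Q_{bR}$. Free boundary conditions give a $\|j\|$-version. For finite-range $j$, periodic boundary conditions and arbitrary fixed boundary spins give $K$-versions with $K$ independent of $R$.

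\begin{theorem}\label{thm2}
Let $d\in\{1,2\}$ and let $T$ be a block rule. There is a map $\RG_T:\B\to\B$, with $\|\RG_Tj\|\le2b^d\|j\|+2\kappa$, that has the following properties. Write $j'=\RG_Tj$.

(a) If $V$ is a $K$-version of $j$ on $Q_{bR}$, $R\ge3$, and $F=\mathcal TV$, then
\begin{equation}\label{RGrate}
\frac1{R^d}\sum_{\substack{\varnothing\ne\mu\subset Q_R\\ \diam\mu\le\sqrt R}}\big(\hat F(\mu)-j'_\mu\big)^2\le\frac{C\,(b^{d/2}K+b^d\|j\|+\kappa)^2}{\log\log R}.
\end{equation}
In particular, for finite-range $j$ with periodic boundary conditions, $\hat F(\mu)\to j'_\mu$ for every $\mu$.

(b) The translation-invariant equilibrium states of $j'$ are exactly the images $TP$ of the $b\Z^d$-invariant equilibrium states $P$ of $j$.

(c) For the composition of two block rules, $\RG_{T'T}=\RG_{T'}\circ\RG_T$.

(d) If $j^n$ is bounded in $\B$ and $j^n_\mu\to j_\mu$ for all $\mu$, then $(\RG_Tj^n)_\mu\to(\RG_Tj)_\mu$ for all $\mu$.
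\end{theorem}

\noindent\emph{Proof.} Let $\Lambda\subset\Delta$, let $V$ be a function on $\bar\Delta$, and let $V_0$ be a function on $\bar\Lambda$. We first note that
\begin{equation}\label{contract}
\osc_\Lambda(\mathcal TV-\mathcal TV_0)\le\osc_{\bar\Lambda}(V-V_0).
\end{equation}
Indeed, call the right side $c$. Then $V=V_0+V_1+r$, where $V_1$ does not depend on $\sigma_{\bar\Lambda}$ and $0\le r\le c$. Without $r$ the sum in \eqref{finiteRG} factorizes. Restoring $r$ increases its logarithm by an amount in $[0,c]$. This proves \eqref{contract}.

Define $f_\Delta=\mathcal TU_{\bar\Delta}$. If $\Lambda$ is a cube, so is $\bar\Lambda$, and \eqref{contract} gives $\osc_\Lambda(f_\Delta-f_\Lambda)\le b^{d/2}\|j\||\Lambda|^{1/2}$. With $\Lambda=\{i\}$ and $V_0=0$ it gives $\osc_{\{i\}}f_\Delta\le b^d\|j\|+\kappa$. So $\|f\|\le b^d\|j\|+\kappa$. We define $j'$ by applying Lemma \ref{lem2} to $f$, and write $U'$ and $\gamma'$ for its Hamiltonians and Gibbs distributions.

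(a) By \eqref{contract}, $\osc_\Lambda(F-f_\Lambda)\le b^{d/2}K|\Lambda|^{1/2}$. Together with \eqref{rep}, this allows us to apply Lemma \ref{lem1} to $F-U'_{Q_R}$, which gives \eqref{RGrate}. On a torus, $\hat F(\mu)$ is the same for all translates of $\mu$.

(b) The image of $\gamma_{Q_{bR}}$ is $e^{f_{Q_R}}/Z_{Q_{bR}}$. By \eqref{rep}, its logarithm differs from $\log\gamma'_{Q_R}$ by $O(R^{d/2})$. Relative entropy does not increase under $T$. Hence $T$ sends $b\Z^d$-invariant equilibrium states of $j$ to translation-invariant equilibrium states of $j'$.

Conversely, let $P'$ be a translation-invariant equilibrium state of $j'$. Set
\[
\Gamma(\sigma,\tau)=\gamma_{Q_{bR}}(\sigma)\prod_{i\in Q_R}T(t_i|\sigma_{B_i}),\qquad \pi(\sigma,\tau)=p'_{Q_R}(\tau)\,\Gamma(\sigma|\tau).
\]
Then $D(\pi\|\Gamma)=D(p'_{Q_R}\|e^{f_{Q_R}}/Z_{Q_{bR}})=o(R^d)$. Let $q_R$ be the $\sigma$-marginal of $\pi$. By the chain rule,
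\[
D(\pi\|\Gamma)=D(q_R\|\gamma_{Q_{bR}})+\sum_\sigma q_R(\sigma)\,D\Big(\pi(\cdot|\sigma)\,\Big\|\,\prod_iT(\cdot|\sigma_{B_i})\Big),
\]
so both terms are $o(R^d)$. By the first term and Lemma \ref{lem3}, a subsequence of the averaged translates of $q_R$ converges to a $b\Z^d$-invariant equilibrium state $P$ of $j$.

Now fix a finite $\Delta$. Its translates fall into finitely many classes of pairwise disjoint sets. Relative entropy with respect to a product measure is superadditive over disjoint sets, and it does not increase when $\sigma$ is forgotten. The second term therefore gives
\[
\sum_{x:\ \Delta+x\subset Q_R}D\big(p'_{\Delta+x}\,\|\,(Tq_R)_{\Delta+x}\big)=o(R^d).
\]
By Pinsker's inequality and averaging over $x$, we get $p'_\Delta=(TP)_\Delta$.

(c) Let $P$ be a translation-invariant equilibrium state of $j$. By (b), $T'TP$ is an equilibrium state of both $\RG_{T'T}j$ and $\RG_{T'}\RG_Tj$. They coincide by Theorem \ref{thm1}(a).

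(d) Each $j^{(R)}_\mu[f]$ is a continuous function of finitely many of the original couplings. By Lemma \ref{lem2} it converges to $j'_\mu$ uniformly on bounded subsets of $\B$. \stopproof

By (b) and Theorem \ref{thm1}, $j'$ is also what the inversion formula \eqref{inversion} returns from the block-spin correlations, in any translation-invariant phase. For example, suppose that $j$ is even and that $T$ commutes with the global spin flip. Then every $f_\Delta$ is even, and all odd renormalized couplings vanish. So the renormalized field inferred from the plus phase of the planar Ising model is zero at every temperature, however large the magnetization.

\section{Optimality and higher dimensions}\label{limits}

Neither the rate nor the dimension in these results can be improved.

\begin{theorem}\label{thm3}
(a) Let $d\in\{1,2\}$. There are $K_0,c>0$ such that, for every large $R$, some $K_0$-decoupled state satisfies
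\[
j_{\{0\}}-j^{(R)}_{\{0\}}\ge c\,(\log\log R)^{-1/2}.
\]
Its marginal on $Q_R$ is within $2R^{-d}$ of the uniform distribution in $\ell^1$.

(b) Let $d\ge1$ and $\frac12<\theta<1$. There are couplings $j\ne0$ with $\osc_\Lambda U_\Delta\le C|\Lambda|^\theta$ for all cubes $\Lambda$ and all finite $\Delta$. The uniform state is an equilibrium state of both $j$ and $0$. So uniqueness fails if $|\Lambda|^{1/2}$ is replaced by $|\Lambda|^\theta$ in \eqref{norm}. For $d\ge3$ this includes the surface exponent $\theta=1-1/d$.

(c) Let $d\ge3$ and $b\ge1$. There are a finite-range ferromagnet, a block rule of side $b$ and a constant $c>0$ with the following property. For every $R$ and every $i\in Q_R$, the renormalized field $\hat F(\{i\})$ is at least $c$ with plus boundary conditions and at most $-c$ with minus boundary conditions.
\end{theorem}

\subsection{Hierarchical couplings}

Parts (a) and (b) use one construction. Fix $\frac12\le\theta<1$, $0<\delta\le1$ and $n\ge1$. For the dyadic cubes $B\subset Q_{2^n}$ define variables $X_B$ recursively. Put $X_{\{i\}}=\delta s_i$. For a larger $B$, let $Y_B$ be the sum of $X_{B'}$ over its $2^d$ children, and let $X_B$ be $Y_B$ truncated to $[-|B|^\theta,|B|^\theta]$.

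Let $G=X_{Q_{2^n}}$. It is odd and nondecreasing in every spin. Truncation is 1-Lipschitz, so $\osc_BG\le2|B|^\theta$ for each dyadic $B$.

All these variables are symmetric, and $|X_B|\le|Y_B|$. By induction,
\[
\E e^{tX_B}=\E\cosh(tX_B)\le\E e^{tY_B}\le e^{t^2\delta^2|B|/2}.
\]
The probability that truncation is active at some ancestor of a given site is therefore at most
\[
\eta=2\sum_{k=1}^n\exp\big(-2^{dk(2\theta-1)}/(2\delta^2)\big).
\]
If it is inactive for both values of $s_i$, raising $s_i$ increases $G$ by $2\delta$. By monotonicity, $\hat G(\{i\})\ge\delta(1-2\eta)$.

Define $j_\mu=2^{-dn}\sum_x\hat G(\mu+x)$. If $\eta\le1/4$, then $j_{\{0\}}\ge\delta/2$. The function $U_\Delta$ is the mean, over the $2^{dn}$ grid tilings of $\Z^d$ by translates of $Q_{2^n}$, of $\sum_{\rm tiles}[G_{\rm tile}]_\Delta$. In each tiling, a cube $\Lambda$ of side $\ell\le2^n$ is covered by $2^d$ dyadic cubes of side less than $2\ell$. Hence
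\begin{equation}\label{hier}
\osc_\Lambda U_\Delta\le2\cdot4^d|\Lambda|^\theta\qquad(\ell\le2^n).
\end{equation}

\noindent\emph{Proof of (b).} For $\theta>1/2$, a small fixed $\delta$ makes $\eta\le1/4$ for all $n$. Take a limit point of the couplings as $n\to\infty$. It has $j_{\{0\}}\ge\delta/2$ and satisfies \eqref{hier} for all cubes. The relative entropy of the uniform distribution with respect to $\gamma_\Lambda$ is then $O(|\Lambda|^\theta)=o(|\Lambda|)$. \stopproof

\noindent\emph{Proof of (a).} Take $\theta=1/2$, $n=\lceil6\log_2R\rceil$ and $\delta^2=1/(2\log8n)$. Then $\eta=1/4$, and $j_{\{0\}}\ge\delta/2$ is at least a constant times $(\log\log R)^{-1/2}$.

We check that $\|j\|\le C$. Cubes of side $\ell\le2^n$, including single sites, are covered by \eqref{hier}. For $\ell>2^n$, only the tiles that meet both $\Lambda$ and its complement contribute to $\osc_\Lambda(U_\Delta-U_\Lambda)$. A tiling has at most $C(\ell/2^n)^{d-1}$ of these, each contributing at most $4\cdot2^{dn/2}$. For $d\le2$ the total is at most $C\ell^{d/2}$.

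Let $P$ be a translation-invariant equilibrium state of $j$. By the proof of Theorem \ref{thm1}, it is $K_0$-decoupled with $K_0$ independent of $R$, and its couplings are $j$. On large cubes $|U_Q|\le(1+o(1))\,2^{-dn/2}|Q|$. So the relative entropy per site of $P$ with respect to the uniform state is at most $2\cdot2^{-dn/2}\le2R^{-3d}$. By superadditivity, the relative entropy in $Q_R$ is at most $2R^{-2d}$. For the density $q=2^{R^d}p_{Q_R}$, Pinsker's inequality gives $\E|q-1|\le2R^{-d}$.

Let $\sigma^i$ be $\sigma$ with the spin $i$ flipped. Then
\[
\big|\E[s_i\log p_{Q_R}]\big|\le\tfrac12\,\E\,\big|\log q(\sigma)-\log q(\sigma^i)\big| .
\]
The integrand never exceeds $K_0$. Outside an event of probability at most $4\E|q-1|$, both values of $q$ lie in $[\frac12,\frac32]$, and the integrand is at most $2|q(\sigma)-1|+2|q(\sigma^i)-1|$. Hence $j^{(R)}_{\{0\}}=O(R^{-d})$. \stopproof

The uniform state has zero couplings. So (a) also shows that no other estimator based on the window $Q_R$ can have a better worst-case rate, if it must tolerate errors of size $2R^{-d}$ in $\ell^1$.

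\subsection{Dependence on boundary conditions in three dimensions}

We use the theorem of Bricmont and Kupiainen \cite{bk}; see \cite{dz} for a short proof with Gaussian fields. For $d\ge3$ there are $\beta,\varepsilon>0$ such that the nearest-neighbour Ising model with coupling $\beta$ and independent symmetric fields $\pm\varepsilon$ has distinct plus and minus states. That is,
\[
m:=\E\big[\langle s_0\rangle^+-\langle s_0\rangle^-\big]>0,
\]
where $\E$ averages over the signs of the fields.

\medskip\noindent\emph{Proof of (c).} First let $b=1$. Take the zero-field Ising model with coupling $\beta$ and the rule $T(t|s)=e^{\varepsilon ts}/(2\cosh\varepsilon)$. Up to a constant, the renormalized function $F^\pm(\tau)$ is the logarithm of the partition function in $Q_R$ with fields $\varepsilon t_i$ and boundary conditions $\pm$.

If the field at $i$ is set to $h$, the magnetization there is $\tanh(h+a^\pm)$, where $a^\pm$ depends on the other fields. The FKG inequality gives $a^+\ge a^-$. Therefore
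\[
\hat F^+(\{i\})-\hat F^-(\{i\})=\frac12\,\E\int_{-\varepsilon}^{\varepsilon}dh\int_{a^-}^{a^+}\frac{da}{\cosh^2(h+a)}
\ge\varepsilon e^{-4\varepsilon}\,\E\big[\langle s_i\rangle^+_{Q_R}-\langle s_i\rangle^-_{Q_R}\big].
\]
Here we used that replacing $h$ by $\varepsilon t_i$ changes the integrand by a factor at most $e^{4\varepsilon}$. By monotonicity in the volume, the last average is at least $m$. Since $F^-(\tau)=F^+(-\tau)$, the two fields are opposite. The claim follows with $c=\frac12\varepsilon e^{-4\varepsilon}m$.

For $b>1$, take bonds of length $b$ along the axes, which gives $b^d$ independent copies of the model. Apply the same rule to the spin at the site $bi$ of each block. The other copies contribute a constant. \stopproof

\section{Conclusions}\label{conclusions}

In one and two dimensions, the decoupled states are exactly the translation-invariant equilibrium states of $\B$, and their couplings are determined by the correlations through \eqref{inversion}. Block-spin transformations act on $\B$ as an everywhere defined semigroup. The renormalized couplings do not depend on the phase or on the boundary conditions, and they describe exactly the images of the original phases. This holds also at the points where the renormalized measure is not Gibbsian. In three dimensions even the first step can be multivalued.

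The price is a weak form of locality. We obtain square summability, and block probabilities that are exact only up to boundary terms. Absolute summability is impossible in general. We have proved continuity of the RG map coupling by coupling, but not differentiability, which the computation of critical exponents requires.

Two questions seem natural. The first is whether, for planar ferromagnets, the renormalized couplings decay exponentially and depend smoothly on the temperature at all temperatures. The exponential decay of correlations in the planar random-field Ising model \cite{dx,ahp} suggests this. The second is whether the formula of \cite{gori} converges for long-range chains without Ces\`aro averaging.

\appendix
\section{Equilibrium states}

We prove Lemma \ref{lem3}, by the relative entropy argument of F\"ollmer \cite{follmer}.

The inequalities \eqref{dlr} are linear in $p$. They are preserved by mixtures, by limits, and by summing over spins outside $\Lambda$ (or outside the flipped site). By the definition of $\|j\|$, the distribution $\gamma_Q$ satisfies them for $\Delta=Q$, and hence for all $\Delta\subset Q$.

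(i) The translates of $q_R$ may be extended arbitrarily outside their boxes, since this does not affect the limit points. These limit points are $b\Z^d$-invariant.

Fix a cube $\Lambda$ and a finite $\Delta\supset\Lambda$. The translates $\Delta+bx$ fall into a finite number $M$ of classes of pairwise disjoint sets. Take one class. Let $\Delta_1,\dots,\Delta_N$ be its members inside $Q=Q_{bR}$, and let $\Lambda_k\subset\Delta_k$ be the corresponding translates of $\Lambda$. Put
\[
A_k=Q\setminus(\Lambda_{k+1}\cup\dots\cup\Lambda_N),\qquad 0\le k\le N,
\]
so that $\Delta_k\subset A_k$. On $A_k$ consider the distribution
\[
\tilde q_k=q_R(\sigma_{A_{k-1}})\,\gamma_Q(\sigma_{\Lambda_k}|\sigma_{A_{k-1}}).
\]
It satisfies the first inequality in \eqref{dlr} for $\Lambda_k$, because that inequality involves only the conditional law in $\Lambda_k$. So does its marginal on $\Delta_k$.

Let $\epsilon_k=D\big((q_R)_{A_k}\|\tilde q_k\big)$. The chain rule gives $\sum_k\epsilon_k\le D(q_R\|\gamma_Q)$. Summed over all $M$ classes, the $\epsilon_k$ therefore add up to $o(R^d)$. By Pinsker's inequality, the marginal of $q_R$ on $\Delta_k$ is within $\sqrt{2\epsilon_k}$ in $\ell^1$ of a distribution satisfying the inequality. Averaging over translates and letting $R\to\infty$ proves the first line of \eqref{dlr} for every limit point. The same argument with $\Lambda$ a single site proves the second line.

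(ii) A state satisfying \eqref{dlr} has positive marginals. Taking $\Delta=\Lambda$ shows that $|\log p_\Lambda-\log\gamma_\Lambda|\le\|j\||\Lambda|^{1/2}$. If the state is periodic, it is thus an equilibrium state. Conversely, a periodic equilibrium state is $b\Z^d$-invariant for some $b$, and (i) with $q_R=p_{Q_{bR}}$ shows that it satisfies \eqref{dlr}. Existence follows from (i) with $b=1$ and $q_R=\gamma_{Q_R}$. \stopproof

\end{document}
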